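\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\PoP}{\mathrm{PoP}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Privacy Without Commitment in the Keynesian Beauty Contest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gaussian beauty contest of Elzayn and Schutzman, agents hide their signals from an observer who knows the state by committing to add noise to their actions. We ask what they do when the noise cannot be verified. If privacy is measured by posterior entropy and agents put positive weight on guessing the state, then nobody randomizes: in every equilibrium with finite interim payoffs, each action is a deterministic, countably valued function of the signal. This holds for all equilibria of the finite game and all symmetric equilibria of the continuum game. We then find the value of the best symmetric equilibrium of the continuum game as the weight on privacy tends to zero. It is asymptotically attained by rounding, whose excess price of privacy is $\pi e/6\approx1.42$ times that of equally private Gaussian noise. If privacy is measured by posterior precision, adding noise to the linear action is again not an equilibrium, but rounding loses nothing to first order.
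\end{abstract}

\section{Introduction}

Randomization protects a secret only if the audience believes that it took place. A forecaster who is thought to perturb her forecast is just as well hidden on a day when she skips the perturbation, and on that day her forecast is better. When no trusted party runs the privacy mechanism, we should therefore ask whether each agent is willing to carry it out after seeing her own data.

Elzayn and Schutzman \cite{ES} study privacy without a trusted party in the Keynesian Beauty Contest. Each agent wants her action to be close to an unknown state and to the average action. She also values the uncertainty, measured by entropy or precision, that an observer retains about her signal. They describe an equilibrium in which agents add independent noise to the usual linear action, and call the resulting loss the \emph{price of privacy}. One element of trust remains in their model: each agent commits to a noise distribution, and that distribution is revealed at the end of the game.

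We remove this assumption. The observer sees an agent's action but not the procedure that produced it. Can any randomization survive? If not, how do agents protect themselves, and at what price?

\subsection{Our results}

We allow all strategies with finite second moment, whether or not they are linear or monotone. Throughout, agents put positive weight on guessing the state, and equilibria are required to have finite interim payoffs.

Our first result (Theorem~\ref{thm:pure}) is that under the entropy measure no randomization survives. For every privacy weight in $(0,1)$, every equilibrium of the finite game and every symmetric equilibrium of the continuum game is pure and uses countably many actions. The usual single-crossing argument is not available here. The observer knows the state, so the privacy that an agent expects from an action depends on her signal, through a function determined by the strategy itself. In principle this function could cancel her material incentives exactly. We exclude such cancellation by continuing the observer's posterior entropy to complex values of the state.

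For the precision measure we prove a weaker statement (Theorem~\ref{thm:prec}). In a symmetric equilibrium, no randomization has an absolutely continuous part, and the action is never a nonconstant linear rule plus independent noise, whatever the distribution of the noise.

Agents can still hide by rounding. We construct exact rounding equilibria of the continuum game and show that they are asymptotically the best symmetric equilibria as the privacy weight tends to zero (Theorem~\ref{thm:price}). Under precision, commitment is worth nothing to first order. Under entropy, it is worth $\frac12\log_2(\pi e/6)\approx0.255$ bits of privacy per agent, and the rescaled error of every asymptotically optimal equilibrium has a uniform limit law.

\subsection{Related Work}

\subsubsection{Economics}
The underlying game is that of Morris and Shin \cite{MS}. The privacy measures and the price of privacy come from \cite{ES}, whose analysis concerns committed agents. Our solution concept is the perception equilibrium of Gradwohl and Smorodinsky \cite{GS}, adapted to continuous types. Working with finitely many types and actions, they observe in an example that a protective lottery can be undone by an undetectable deviation, note that lotteries are not ruled out in general, and characterize when full pooling is an equilibrium. Coarse behavior is also familiar from cheap talk \cite{CS}, conformity \cite{Ber}, and privacy-constrained mechanism design \cite{EEM}. Classical purification theorems \cite{MW} replace a mixed equilibrium with a payoff-equivalent pure one. In our game mixed equilibria do not exist under entropy, and their absence has a cost.

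\subsubsection{Privacy and Information Theory}
The closest privacy games without commitment reach different conclusions. Chen, Sheffet and Vadhan \cite{CSV} show that an agent with a binary secret can play randomized response in equilibrium, and that the answer depends on the form of her privacy payment. Kaz{\i}kl{\i}, Gezici and Y\"uksel \cite{KGY} show that in a Gaussian game with squared-error privacy, a linear Nash equilibrium attains the commitment value. In both papers the agent's payoff compares the observer's guess with her true type. In \cite{ES} it depends only on how uncertain the observer is. Entropy-based privacy with a committed sender is studied in \cite{ALB}.

The constant $\pi e/6$ is the high-resolution loss of scalar quantization found by Gish and Pierce \cite{GP}, and Lemma~\ref{lem:gp} is a conditional version of their bound. In source coding the encoder is deterministic by assumption and has no incentives. What we add is that equilibrium forces determinism, and that the bound is attained by exact equilibria. The device of showing that a transform has no zeros and then applying Hadamard's theorem comes from Cram\'er \cite{Cra}.

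\section{Framework and Model}\label{sec:model}

\subsection{The Keynesian Beauty Contest}
There are $n\ge2$ agents, or a continuum, which we write as $n=\infty$. Agent $i$ takes an action $a_i\in\R$ and earns
\[
u_i=-\alpha(a_i-s)^2-(1-\alpha)(a_i-\bar a)^2,\qquad \alpha\in(0,1],
\]
where $s$ is the state and $\bar a$ is the average action. When $n=\infty$ we consider only symmetric profiles, and $\bar a$ is the mean action given $s$.

\subsection{Information Structure}
Given the public signal $y$, the state is $\Nor(y,\sigma_y^2)$. Given $s$, the private signals $x_i$ are independent and $\Nor(s,\sigma_x^2)$. Both variances are positive and finite. We condition on $y$ throughout, and choose the origin and the unit so that $y=0$ and $\sigma_x=1$. This only rescales the weight on privacy. With $\mu=\sigma_y^2/(1+\sigma_y^2)\in(0,1)$, and with $x'$ denoting another agent's signal,
\[
x\sim\Nor\Big(0,\frac1{1-\mu}\Big),\qquad s\mid x\sim\Nor(\mu x,\mu),\qquad x'\mid x\sim\Nor(\mu x,1+\mu).
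\]
We write $f$ for the density of $x$, $\phi$ for the standard normal density, and $|S|$ for the Lebesgue measure of a set $S$. We drop the index $i$ when we can.

A \emph{strategy} is a Markov kernel from the signal $x$ to an action $A$ with $\E A^2<\infty$. Agents randomize independently. We put
\[
g(x)=\E[A\mid x],\qquad m(s)=\E[A\mid s]=\int g(x)\phi(x-s)\,dx .
\]
Without privacy concerns, the linear equilibrium of the continuum game \cite{MS,ES} is $A=\kappa x$, with expected loss $L_0$, where
\[
\kappa=\alpha\mu+(1-\alpha)\mu\kappa\in(0,1),\qquad L_0=\alpha(1-\kappa)^2\sigma_y^2+\kappa^2 .
\]

\subsection{Privacy-Awareness}
As in \cite{ES}, an agent's payoff is $(1-\beta)u_i+\beta\rho(\gamma)$ with $\beta\in(0,1)$. Here $\gamma$ is the belief about $x_i$ of an observer who knows $s$ and $a_i$. Given $s$, the other agents' signals and actions tell him nothing more. The two measures are
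\[
\rho_{\rm ent}(\gamma)=h(\gamma),\qquad \rho_{\rm prec}(\gamma)=-1/\Var(\gamma),
\]
where $h$ is differential entropy in nats, equal to $-\infty$ if $\gamma$ has no density. Both are $-\infty$ at a point mass. The closed forms in \cite{ES} evaluate these measures on the noise distribution. We always evaluate them on the posterior, as in the definitions given there.

\section{The Game Without Commitment}\label{sec:game}

\subsection{Defining the Game}
A \emph{belief system} for an agent assigns to every action $a$ a distribution $\pi_a$ over her signal, such that $(\pi_a)$ is a version of the conditional law of $x$ given $A=a$. An observer who also learns $s$ updates this to
\[
\gamma_{a,s}(dx)\ \propto\ e^{sx-\mu x^2/2}\,\pi_a(dx).
\]
Thus the $\gamma_{a,s}$ are the exponential tilts of $\gamma_a:=\gamma_{a,0}$. Let $M_a(z)=\int e^{zx}\gamma_a(dx)$. Also let
\[
c_n=\alpha+(1-\alpha)\Big(1-\frac1n\Big)^2,\qquad \alpha_n=\frac{\alpha}{c_n},\qquad \lambda=\frac{\beta}{(1-\beta)c_n}.
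\]
The \emph{target} of agent $i$ is $B(s)=\alpha_ns+(1-\alpha_n)\bar m_{-i}(s)$, where $\bar m_{-i}$ is the average of the other agents' functions $m$.

\begin{lemma}[Interim payoff]\label{lem:payoff}
The target $B$ extends to an entire function, and each $M_a$ is entire of order at most two. Up to a positive factor and a finite term that does not depend on $a$, an agent with signal $x$ who plays $a$ expects
\[
U(x,a)=\E[W_a(s)\mid x],\qquad W_a(s)=\lambda\rho(\gamma_{a,s})-(a-B(s))^2 .
\]
The positive part of $W_a$ is integrable given any $x$, so $U(x,a)\in[-\infty,\infty)$.
\end{lemma}

Proofs that do not follow their statements are in the appendix.

\begin{definition}[Equilibrium]
An \emph{equilibrium} consists of a strategy and a belief system for each agent such that, for each agent and with probability one,
\begin{equation}\label{eq:ic}
U(x,A)>-\infty\qquad\text{and}\qquad U(x,A)\ge U(x,a)\ \text{ for all }a\in\R .
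\end{equation}
\end{definition}

The first condition discards profiles that are stable only because every action pays $-\infty$. Equilibria always exist, since everyone can pool on one action, with point-mass beliefs after any other. Under entropy, informative equilibria also exist for every $n$ and $\beta$ (see the remark after Lemma~\ref{lem:trunc}).

\begin{theorem}[No randomization]\label{thm:pure}
Let privacy be measured by entropy, with $\alpha\in(0,1]$ and $\beta\in(0,1)$. In every equilibrium of the finite game, and every symmetric equilibrium of the continuum game, each agent's action is almost surely a function of her signal that takes countably many values.
\end{theorem}

The proof has four steps.
\begin{enumerate}
\item If two actions are both optimal for a non-null set of signals, they give equal payoffs in almost every state (Lemma~\ref{lem:ties}).
\item The beliefs following these actions then differ by a translation or a Gaussian convolution (Lemma~\ref{lem:rigid}).
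\item Together with Bayes' rule, this forces the agent's target to be constant (Lemma~\ref{lem:one}).
\item No agent's target is constant in equilibrium.
\end{enumerate}

\subsection{Solving the Game}
We use two classical facts.

\begin{fact}[Laplace uniqueness]\label{fact:laplace}
If $\int e^{tx}F(x)\,dx$ converges absolutely and vanishes for all $t$ in a set of positive measure, then $F=0$ almost everywhere.
\end{fact}

\begin{fact}[Hadamard]\label{fact:had}
Two nonzero entire functions of order at most two that have the same zeros, with multiplicity, differ by a factor $e^{Q}$, where $Q$ is a polynomial of degree at most two. In particular, if a moment generating function is entire of order at most two and has no zeros, then its distribution is Gaussian or a point mass.
\end{fact}

Fix an equilibrium and an agent. Let $G$ be a Borel set of pairs $(x,a)$, of probability one, on which \eqref{eq:ic} holds. Put $G_a=\{x:(x,a)\in G\}$ and $\mathcal A=\{a:\pi_a(G_a)=1\}$. Then $A\in\mathcal A$ almost surely, so we may assume that $G\subseteq\R\times\mathcal A$. Call $a$ and $a'$ \emph{tied} if $W_a=W_{a'}$ almost everywhere. The next lemma holds for both privacy measures.

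\begin{lemma}[Ties]\label{lem:ties}
If $|G_a\cap G_{a'}|>0$, then $a$ and $a'$ are tied. The actions with $|G_a|>0$ fall into countably many classes of tied actions.
\end{lemma}

\begin{proof}
For $x\in G_a\cap G_{a'}$ the payoffs $U(x,a)$ and $U(x,a')$ are finite and equal. Hence $\int e^{xs}e^{-s^2/(2\mu)}(W_a-W_{a'})(s)\,ds$ converges absolutely and vanishes, and Fact~\ref{fact:laplace} applies. Representatives of distinct classes therefore have sets $G_a$ of positive measure with pairwise null intersections. Any such family is countable.
\end{proof}

The key step is that the entropies of the tilts of a density determine the complex zeros of its transform, even when those entropies are known only up to an entire function.

\begin{lemma}[Entropy rigidity]\label{lem:rigid}
For $j=0,1$, let $p_j$ be a density whose moment generating function $M_j$ is entire of order at most two. Let $h_j(s)$ be the entropy of $e^{sx}p_j(x)/M_j(s)$. Suppose that, for almost every real $s$, both entropies are finite and $h_1-h_0$ agrees with a fixed entire function. Then one of $p_0,p_1$ is the convolution of the other with $\Nor(\ell,c)$ for some $\ell\in\R$ and $c\ge0$.
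\end{lemma}

\begin{proof}
Finite entropy gives $\int e^{sx}p_j|\log p_j|<\infty$ for almost every real $s$, and hence for all real $s$ by convexity. So $N_j(z)=\int e^{zx}p_j\log p_j$ is entire, and
\[
h_j(s)=\log M_j(s)-\frac{sM_j'(s)+N_j(s)}{M_j(s)} .
\]
By hypothesis, $\log(M_1/M_0)$ therefore agrees on $\R$ with a function $F$ that is meromorphic on $\mathbb C$. Differentiating and using the identity theorem,
\[
\frac{M_1'}{M_1}-\frac{M_0'}{M_0}=F'\qquad\text{on }\mathbb C .
\]
The derivative of a meromorphic function has residue zero at every point. The residue of the left side is the difference between the orders of vanishing of $M_1$ and $M_0$. Hence these functions have the same zeros, with multiplicity. By Fact~\ref{fact:had}, $M_1(z)=M_0(z)e^{\ell z+cz^2/2}$, and $\ell,c$ are real because both transforms are positive on $\R$. After exchanging the indices if necessary, $c\ge0$.
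\end{proof}

Call a function \emph{discrete} if it takes countably many values outside a null set.

\begin{lemma}[One agent]\label{lem:one}
Let privacy be measured by entropy.
\begin{enumerate}
\item[(a)] If $B$ is not constant, then $A$ is almost surely a discrete function of $x$.
\item[(b)] For every $t\ne0$, the function $g(x)+tx$ is not discrete.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a\in\mathcal A$. Some type gets a finite payoff from $a$, so $h(\gamma_{a,s})$ is finite for almost every $s$. Thus $\gamma_a$ has a density $p_a$, and $|G_a|>0$. If $a\ne a'$ are tied, then
\begin{equation}\label{eq:tie}
\lambda\big(h(\gamma_{a',s})-h(\gamma_{a,s})\big)=(a'-a)\big(a+a'-2B(s)\big)
\end{equation}
almost everywhere. The right side is entire, so Lemma~\ref{lem:rigid} applies to every tied pair.

\medskip\noindent\emph{Case 1: some tied pair in $\mathcal A$ has $c>0$.}
One member $a$ of this pair has a positive density, so the complement of $G_a$ is null. By Lemma~\ref{lem:ties} all actions in $\mathcal A$ are tied, and by Lemma~\ref{lem:rigid} their transforms all have the same zeros.

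Bayes' rule says that the $\pi_a$ average to $f$. Since $f(x)e^{-\mu x^2/2}\propto\phi(x)$, reweighting the law of $A$ by $\int e^{-\mu x^2/2}\pi_a(dx)$ gives a probability measure $Q$ on $\mathcal A$ such that, almost everywhere,
\begin{equation}\label{eq:bayes}
\phi(x)=\int p_a(x)\,Q(da),\qquad g(x)\phi(x)=\int a\,p_a(x)\,Q(da).
\end{equation}
By Fubini's theorem, $\int M_a(z)\,Q(da)=e^{z^2/2}$ for every complex $z$. A common zero is therefore impossible. So no $M_a$ has a zero, and each $p_a$ is Gaussian, say with variance $v_a$.

Tilting does not change the variance of a Gaussian. Hence \eqref{eq:tie} shows that $B$ is constant, so that (a) is vacuous in this case. It also shows that $\frac\lambda2\log v_a-(a-B)^2$ is constant on $\mathcal A$. In particular $v_*:=\inf v_a>0$. Moreover $v_a<1/\mu$, because $\int e^{\mu x^2/2}\gamma_a(dx)<\infty$, and so $\mathcal A$ is bounded.

Since $|p_a(z)|\le(2\pi v_*)^{-1/2}e^{(\operatorname{Im}z)^2/(2v_*)}$, equation \eqref{eq:bayes} shows that $g$ agrees almost everywhere with an entire function that is bounded on $\R$. If $g(x)+tx$ were discrete, it would be constant on a set of positive measure, and hence constant. This contradicts boundedness and proves (b).

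\medskip\noindent\emph{Case 2: every tied pair in $\mathcal A$ has $c=0$.}
Tilting commutes with translation, so the left side of \eqref{eq:tie} vanishes. Any tie between distinct actions thus forces $B\equiv(a+a')/2$. Each class has at most two members, so $\mathcal A$ is countable. Discard the actions of probability zero and write $q_a(x)=\Pr(A=a\mid x)$, so that $p_a\propto\phi q_a$. By Lemma~\ref{lem:ties}, almost every type uses actions from a single class. If $B$ is not constant, all classes are singletons, which proves (a).

For (b), suppose that $g(x)+tx$ is discrete. Then $g$ is not constant on any set of positive measure, so almost every type mixes. Hence $B$ is constant, and there is a class $\{B-r,B+r\}$ with $r>0$ whose two members are used on the same set $S$ of positive measure, up to null sets. Their probabilities on $S$ are
\[
q_\pm=\frac12\pm\frac{g-B}{2r}.
\]
Their densities satisfy $p_+(x)=p_-(x-\ell)$ for some $\ell$. This means that $q_+(x)=Ke^{\ell x}q_-(x-\ell)$ for some $K>0$. In particular, $x-\ell\in S$ for almost every $x\in S$. On some subset of $S$ of positive measure, both $g(x)+tx$ and $g(x-\ell)+tx$ are constant. On that subset,
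\[
d_1-tx=Ke^{\ell x}(d_2+tx)
\]
for constants $d_1,d_2$. By analyticity this holds for all $x$. But the two sides have opposite signs for large $x$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
By Lemma~\ref{lem:one}(a), it suffices to show that no target is constant. Suppose that agent $i$'s is. By Fact~\ref{fact:laplace}, $\alpha_nx+(1-\alpha_n)\bar g_{-i}(x)$ is almost everywhere constant, where $\bar g_{-i}$ is the average of the others' functions $g$. This requires $\alpha_n<1$. In a symmetric profile it contradicts Lemma~\ref{lem:one}(b).

In the finite game, let $I$ be the set of agents with constant targets, and let $t=(n-1)\alpha_n/(1-\alpha_n)>0$. For each $i\in I$ the function $\sum_{j\ne i}g_j(x)+tx$ is constant. So the functions $g_i$ with $i\in I$ differ from each other by constants. For $j\notin I$, the function $g_j$ is discrete by Lemma~\ref{lem:one}(a). Thus $(\#I-1)g_i(x)+tx$ is discrete for $i\in I$. This is false if $\#I=1$, and contradicts Lemma~\ref{lem:one}(b) if $\#I\ge2$.
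\end{proof}

\subsection{The Precision Measure}
A belief supported on two points has finite precision. The sets $G_a$ may therefore be null, and we obtain less.

\begin{theorem}[No additive or smooth noise]\label{thm:prec}
Let privacy be measured by precision, with $\alpha\in(0,1]$ and $\beta\in(0,1)$. In every symmetric equilibrium of the finite or continuum game:
\begin{enumerate}
\item[(a)] for almost every $x$, the law of $A$ given $x$ is singular with respect to Lebesgue measure;
\item[(b)] the strategy is not of the form $A=kx+\eta$ with $k\ne0$ and $\eta$ independent of $x$.
\end{enumerate}
\end{theorem}

Under either measure, then, the symmetric noisy linear profiles of \cite{ES} depend on commitment.

\section{Price of Privacy}\label{sec:price}

In this section $n=\infty$, so $\lambda=\beta/(1-\beta)$. For a symmetric profile, define the excess loss, the agents' price of privacy from \cite{ES}, and the total cost by
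\[
\Delta=-\E u_i-L_0,\qquad \PoP=1+\frac{\Delta}{L_0},\qquad J=\Delta-\lambda\,\E\rho(\gamma_{A,s}).
\]
An agent's ex ante payoff is $-(1-\beta)(L_0+J)$. Let $J^{\rm eq}$ be the infimum of $J$ over symmetric equilibria. Let $J^{\rm all}$ be its infimum over all symmetric profiles, which is what the agents could reach if they could bind themselves.

\begin{theorem}[Price of privacy without commitment]\label{thm:price}
In the continuum game, fix $\alpha\in(0,1]$ and the signal variances, and let $\lambda\to0$.
\begin{enumerate}
\item[(a)] Under entropy,
\[
J^{\rm all}=\frac\lambda2\log\frac{\kappa^2}{\pi\lambda}+o(\lambda),\qquad
J^{\rm eq}=J^{\rm all}+\frac\lambda2\log\frac{\pi e}{6}+o(\lambda).
\]
Along any family of symmetric equilibria with $J=J^{\rm eq}+o(\lambda)$, we have $\PoP-1\sim\lambda/(2L_0)$, and $(A-\kappa x)/\sqrt{6\lambda}$ converges in law to the uniform distribution on $[-\frac12,\frac12]$.
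\item[(b)] Under precision, $J^{\rm eq}\sim J^{\rm all}\sim2\kappa\sqrt\lambda$. Along any family of symmetric equilibria with $J\sim J^{\rm eq}$, we have $\PoP-1\sim\kappa\sqrt\lambda/L_0$.
\end{enumerate}
In both cases $J^{\rm eq}$ is attained to the stated accuracy by equilibria in which $A$ is a nondecreasing step function of $x$ with finitely many values.
\end{theorem}

We state the lower and upper bounds separately and then combine them.

\subsection{The Cost of Not Randomizing}
Write $Z=A-\kappa x$, $\hat Z=\E[Z\mid A,s]$, $\hat x=\E[x\mid A,s]$, and
\[
\bar v=\E(x-\hat x)^2\le1,\qquad H=\E\,h(\gamma_{A,s}),\qquad \Phi(u)=u-1-\log u\ge0 .
\]

\begin{lemma}[Excess loss]\label{lem:loss}
Every symmetric profile satisfies $\kappa^2\bar v+\alpha\E\hat Z^2\le\Delta\le\E Z^2$.
\end{lemma}

\begin{proof}
The expected loss is $\alpha\E(A-s)^2+(1-\alpha)\E\Var(A\mid s)$. Substitute $A=\kappa x+Z$. The term linear in $Z$ is $2\E[Z(\kappa x-\alpha s-(1-\alpha)\kappa s)]$. It vanishes by the definition of $\kappa$, since $Z$ and $s$ are independent given $x$. Hence $\Delta=\alpha\E Z^2+(1-\alpha)\E\Var(Z\mid s)$. Now $Z-\hat Z=-\kappa(x-\hat x)$, so
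\[
\kappa^2\bar v\le\E\Var(Z\mid s)\le\E Z^2=\kappa^2\bar v+\E\hat Z^2 .\qedhere
\]
\end{proof}

Every strategy has $H\le\frac12\log(2\pi e\bar v)$, because the Gaussian maximizes entropy for a given variance. For the strategies that Theorem~\ref{thm:pure} allows, the constant $2\pi e$ drops asymptotically to $12$.

\begin{lemma}[Entropy of a pure strategy]\label{lem:gp}
Consider a family of strategies in which $A$ is a discrete function of $x$ and $\bar v\to0$. Put $\Gamma=\frac12\log(12\bar v)-H$. Then $\liminf\Gamma\ge0$. If $\Gamma\to0$, then $(x-\hat x)/\sqrt{12\bar v}$ converges in law to the uniform distribution on $[-\frac12,\frac12]$.
\end{lemma}

\subsection{Rounding Equilibria}
Let $\rho_0(\ell)$ be the privacy of a uniform belief on an interval of length $\ell$. It is $\log\ell$ under entropy and $-12/\ell^2$ under precision. Rounding the signal to a grid of mesh $w$ costs about $\kappa^2w^2/12-\lambda\rho_0(w)$. This is smallest when
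\begin{equation}\label{eq:w}
\lambda w\rho_0'(w)=\frac{\kappa^2w^2}{6},\qquad\text{that is,}\qquad
w_{\rm ent}=\frac{\sqrt{6\lambda}}{\kappa},\quad w_{\rm prec}=\Big(\frac{144\lambda}{\kappa^2}\Big)^{1/4}.
\end{equation}
Exact rounding need not be an equilibrium. Different cells offer slightly different privacy, and rounding moves the average action. Both effects can be corrected.

\begin{lemma}[Existence]\label{lem:exist}
Take either measure, with $w$ as in \eqref{eq:w}. There is a constant $C=C(\alpha,\mu)$ such that, for every sufficiently small $\eps>0$ and all $\lambda$ small enough in terms of $\eps$, there is a symmetric equilibrium in which $A$ is a nondecreasing step function of $x$ with finitely many values, and
\[
J\le\frac{\kappa^2w^2}{12}-\lambda\rho_0(w)+C\eps w^2 .
\]
\end{lemma}

In these equilibria the observer takes any unexpected action $a$ at face value and concludes that $x=a/\kappa$. Rounding is self-enforcing because a failure to round can be seen in the action itself.

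\subsection{The Agents' Cost}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
The strategy $A=\kappa(x+\xi)$ with independent $\xi\sim\Nor(0,\nu)$ has $\Delta=\kappa^2\nu$, and its posteriors are Gaussian with variance $\nu/(1+\nu)$.

(a) Every profile has $J\ge\kappa^2\bar v-\frac\lambda2\log(2\pi e\bar v)\ge\frac\lambda2\log\frac{\kappa^2}{\pi\lambda}$. The choice $\nu=\lambda/(2\kappa^2)$ attains this up to $O(\lambda^2)$, which gives $J^{\rm all}$.

Put $J_*=\frac\lambda2\log\frac{e\kappa^2}{6\lambda}$. Letting $\eps\to0$ slowly in Lemma~\ref{lem:exist} gives $J^{\rm eq}\le J_*+o(\lambda)$. Now take any family of equilibria with $J\le J_*+o(\lambda)$. Then $\kappa^2\bar v\le J+\frac\lambda2\log(2\pi e)$, so $\bar v\to0$. By Theorem~\ref{thm:pure}, Lemma~\ref{lem:gp} applies. We have the identity
\[
J-J_*=(\Delta-\kappa^2\bar v)+\frac\lambda2\,\Phi\Big(\frac{2\kappa^2\bar v}{\lambda}\Big)+\lambda\Gamma .
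\]
The first two terms are nonnegative and the third is at least $-o(\lambda)$. Hence $J^{\rm eq}=J_*+o(\lambda)$, and each of the three terms is $o(\lambda)$. It follows that $\Delta\sim\kappa^2\bar v\sim\lambda/2$ and $\Gamma\to0$. Lemma~\ref{lem:loss} gives $\E\hat Z^2=o(\lambda)$. Since $Z=\hat Z-\kappa(x-\hat x)$, the limit law follows from Lemma~\ref{lem:gp}.

(b) By Jensen's inequality and Lemma~\ref{lem:loss}, every profile has
\[
J\ge\Delta+\lambda/\bar v\ge\Delta+\kappa^2\lambda/\Delta\ge2\kappa\sqrt\lambda .
\]
Asymptotic equality forces $\Delta\sim\kappa\sqrt\lambda$. Lemma~\ref{lem:exist} gives equilibria with $J\le(2+O(\eps))\kappa\sqrt\lambda$.
\end{proof}

\begin{corollary}[Comparison at equal privacy]
Under entropy, take a family of symmetric equilibria of the continuum game with $H$ finite and $\PoP\to1$. Let $\PoP_{G}$ be the price of privacy when agents instead add to $\kappa x$ the independent centered Gaussian noise that gives the same $H$. Then
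\[
\liminf\frac{\PoP-1}{\PoP_G-1}\ge\frac{\pi e}{6}.
\]
The ratio tends to $\pi e/6$ along the families in Theorem~\ref{thm:price}(a).
\end{corollary}

\begin{proof}
Here $\bar v\to0$, so $H\to-\infty$ and the Gaussian strategy has excess loss $(1+o(1))\kappa^2e^{2H}/(2\pi e)$. The ratio is therefore $(1+o(1))\frac{\pi e}{6}\,e^{2\Gamma}\Delta/(\kappa^2\bar v)$. Lemmas~\ref{lem:loss} and~\ref{lem:gp} give the inequality, and the preceding proof gives the limit.
\end{proof}

The two measures differ for a simple reason. Fine rounding leaves the observer with a nearly uniform belief. Precision depends only on the variance of that belief, so its shape does not matter. Entropy rewards a Gaussian shape, and no accurate deterministic strategy can produce one.

\section{Discussion and Future Directions}
Without verifiable noise, agents in the beauty contest can still obtain privacy by making their actions coarse. Under entropy, this is their only option in the equilibria covered by Theorem~\ref{thm:pure}.

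Several questions remain. We do not know whether the precision measure admits equilibria with singular, non-additive randomization. Theorem~\ref{thm:pure} does not say that the signals sharing an action form an interval. We have computed the best equilibrium only in the continuum game and for small $\beta$. Finally, vector quantizers approach Gaussian performance in high dimension. This suggests that commitment loses its value when agents act on many independent issues at once, but proving it would require a multidimensional version of Lemma~\ref{lem:exist}.

\appendix
\section{Omitted Proofs}

\subsection*{Omitted Proofs from Section~\ref{sec:game}}

\begin{proof}[Proof of Lemma~\ref{lem:payoff}]
Since $g\in L^2(f)$, the Cauchy--Schwarz inequality gives $\int|g(x)|e^{-x^2/2+R|x|}\,dx<\infty$ for every $R$. So each $m$ is entire, and so is $B$. The bound $|z||x|-\mu x^2/2\le|z|^2/(2\mu)$ shows that $M_a$ is entire, with $|M_a(z)|\le C_ae^{|z|^2/(2\mu)}$.

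Next, $\int e^{sx-\mu x^2/4}\pi_a(dx)\le e^{s^2/\mu}$. Restricting to a bounded set of positive $\pi_a$-measure gives $\int e^{sx-\mu x^2/2}\pi_a(dx)\ge e^{-C_a(1+|s|)}$. Dividing these bounds and applying Jensen's inequality to $e^{\mu x^2/4}$ yields $\int x^2\gamma_{a,s}(dx)\le C_a'(1+s^2)$. The positive part of $h(\gamma_{a,s})$ therefore grows at most logarithmically in $s$.

Finally, $a_i-\bar a=(1-\frac1n)(a_i-\bar a_{-i})$, and $\bar a_{-i}$ has mean $\bar m_{-i}(s)$ given $(s,x_i)$. Completing the square, the mean of $u_i$ given $(s,x_i)$ is $-c_n(a_i-B(s))^2$ plus terms that do not involve $a_i$. All these terms are integrable given $x_i$. Indeed $1+\mu<1/(1-\mu)$, so the density of $x'$ given $x_i$ is at most a multiple of $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prec}]
(a) By Fubini's theorem, it suffices to show that $G$ has planar Lebesgue measure zero. Suppose not. Then $|G_a|>0$ for uncountably many $a$, and Lemma~\ref{lem:ties} gives an uncountable class $\mathcal T\subseteq\mathcal A$ of tied actions. For $a\in\mathcal T$ the belief $\gamma_a$ is not a point mass, and $\Var(\gamma_{a,s})=(M_a'/M_a)'(s)$. So $P_a=\lambda/(M_a'/M_a)'$ is meromorphic, and is finite and positive on $\R$. The ties say that
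\[
P_a=D-(a-B)^2\qquad(a\in\mathcal T)
\]
for a single meromorphic function $D$, which is finite and positive on $\R$.

We claim that $M_a$ has a zero for only countably many $a\in\mathcal T$. At a zero $z$ of $M_a$, the function $(M_a'/M_a)'$ has a double pole, so $P_a(z)=P_a'(z)=0$. Hence
\[
D(z)=(a-B(z))^2,\qquad D'(z)^2=4D(z)B'(z)^2 .
\]
If $D'^2-4DB'^2$ is not identically zero, there are countably many such $z$, and each serves at most two values of $a$. Otherwise $(\sqrt D)'=\pm B'$ on $\R$, with a fixed sign by analyticity. Then $D=(B-a_0)^2$ for a constant $a_0$, and $P_a=(a-a_0)(2B-a-a_0)$ with $a\ne a_0$. A double zero now makes $(a+a_0)/2$ a critical value of $B$. An entire function has countably many critical values, so the claim holds.

By Fact~\ref{fact:had}, two distinct actions $a,a'\in\mathcal T$ have Gaussian beliefs. Then $P_a$ and $P_{a'}$ are constant, and therefore so are $B$ and $D$. The complement of $G_a$ is null, so almost surely
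\[
-D=U(x,a)=U(x,A)\le-(A-B)^2 .
\]
Thus $A$ and $m$ are bounded. But then $B(s)=\alpha_ns+(1-\alpha_n)m(s)$ is unbounded, a contradiction.

(b) Suppose that $A=k(x+\xi)$ with $\xi$ independent of $x$. The variable $\xi$ is not constant, since payoffs are finite. The action has a positive density, so Bayes' rule fixes the beliefs for Lebesgue-almost every $a$. For these $a$, the posterior variance is a function of $a/k-s$, because $A/k-s=(x-s)+\xi$.

Here $B(s)=(\alpha_n+(1-\alpha_n)k)s+B_0$ for a constant $B_0$. Parametrize the choices of type $x$ as $a=k(u+\mu x)$, so that $a/k-s\sim\Nor(u,\mu)$ given $x$. For almost every $u$, her payoff is, up to a constant,
\[
-(ku-\vartheta x-B_0)^2+\Psi(u),\qquad \vartheta=\mu\alpha_n(1-k),
\]
where $\Psi\le0$ does not depend on $x$. The strategy prescribes $u=(1-\mu)x+\xi$, which has a positive density.

Take two independent copies $(x_1,\xi_1,u_1)$ and $(x_2,\xi_2,u_2)$. Almost surely $\Psi(u_1)$ and $\Psi(u_2)$ are finite, and each type weakly prefers her own $u$ to the other's. Adding the two inequalities gives $k\vartheta(u_1-u_2)(x_1-x_2)\ge0$. However,
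\[
(u_1-u_2)(x_1-x_2)=(1-\mu)(x_1-x_2)^2+(\xi_1-\xi_2)(x_1-x_2)
\]
takes each sign with positive probability. So $\vartheta=0$. The two inequalities then show that $-(ku-B_0)^2+\Psi(u)$ is almost surely a finite constant. Since $\Psi\le0$, this makes $u$ bounded, a contradiction.
\end{proof}

\subsection*{Omitted Proofs from Section~\ref{sec:price}}

We use the elementary fact that a density bounded by $K$ has variance at least $1/(12K^2)$, with equality only if it is uniform on an interval of length $1/K$.

\begin{proof}[Proof of Lemma~\ref{lem:gp}]
We may assume that $H$ is finite. Let $r=\bar v^{1/3}$, and let $I$ be the indicator of $|x-\hat x|\le r$. Then $\Pr(I=0)\le\bar v^{1/3}$, so the Shannon entropy of $I$ tends to zero. Let $h'$, $v'$, $\hat x'$ and $K$ be the entropy, variance, mean and essential supremum of the conditional density of $x$ given $(A,s,I)$. Then $H\le\E h'+o(1)$.

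Because $A$ is a discrete function of $x$, on the event $I=1$ this density is proportional to $\phi(x-s)$ on a subset of $[\hat x-r,\hat x+r]$, and is zero elsewhere. Its logarithm varies on that subset by at most $\omega=2r(|\hat x-s|+r)$, and $\E\omega\le2r(1+r)\to0$. Hence, on $I=1$,
\[
2h'\le-2\log K+2\omega=\log(12v')-\log(12K^2v')+2\omega .
\]
On $I=0$, the Gaussian bound gives $2h'\le\log(12v')+1$. Taking expectations and using $\log u=u-1-\Phi(u)$, we obtain
\[
2\Gamma\ \ge\ \E\,\Phi(v'/\bar v)+\big(1-\E v'/\bar v\big)+\E\big[I\log(12K^2v')\big]-o(1).
\]
The three terms before the $o(1)$ are nonnegative, so $\liminf\Gamma\ge0$.

If $\Gamma\to0$, all three terms tend to zero. So $v'/\bar v\to1$ and $12K^2v'\to1$ in probability, and $\E(\hat x'-\hat x)^2=\bar v-\E v'=o(\bar v)$. The conditional law of $(x-\hat x')/\sqrt{12v'}$ has mean zero, variance $1/12$, and density at most $K\sqrt{12v'}$. Any sequence of such laws whose density bounds tend to one is tight. Each of its limit points has density at most one and second moment at most $1/12$, and so is uniform on $[-\frac12,\frac12]$. The conditional laws therefore converge weakly, in probability, to this uniform law. Averaging and applying Slutsky's theorem completes the proof.
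\end{proof}

For the construction we need estimates on a Gaussian restricted to an interval. We use three published facts about a random variable $X$ with log-concave density $p$ on $\R$ and variance $v$. First, $\Var(\log p(X))\le1$ \cite{FMW}. Second, $\E|X-\E X|^3\le Cv^{3/2}$ for an absolute constant $C$, a standard consequence of Borell's lemma \cite{Bor}. Third, $v\le1$ if $p/\phi$ is also log-concave \cite{BL}.

\begin{lemma}[Truncated Gaussians]\label{lem:trunc}
Let $v$ and $h$ be the variance and entropy of $\Nor(s,1)$ conditioned on a fixed interval of length $\ell\in(0,\infty]$. Let $d$ be the distance from $s$ to the interval. For an absolute constant $C$:
\begin{enumerate}
\item[(a)] $1/v\le C(1+\ell^{-2}+d^2)$ and $|h|\le C+\log(1+\ell^{-2}+d^2)$;
\item[(b)] $|\partial_sh|\le1$ and $|\partial_s(1/v)|\le Cv^{-1/2}$;
\item[(c)] if $\ell<\infty$, then $|h-\log\ell|$ and $|\log(12v/\ell^2)|$ are at most $\ell(d+\ell)$.
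\end{enumerate}
\end{lemma}

\begin{proof}
(a) The density $p$ has its supremum $K$ at the point nearest to $s$. It is at least $Ke^{-3/2}$ on an adjacent subinterval of length $\min\{\ell/2,1/(1+d)\}$. So $K^2\le C(1+\ell^{-2}+d^2)$. Now use $v\ge1/(12K^2)$ and $-\log K\le h\le\frac12\log(2\pi e)$.

(b) We have $\partial_sh=-\operatorname{Cov}(X,\log p(X))$ and $\partial_sv=\E(X-\E X)^3$. Apply the Cauchy--Schwarz inequality and the three facts above.

(c) The density lies within a factor $e^{\ell(d+\ell)}$ of $1/\ell$. This bounds $h$, and it bounds $v=\min_c\E(X-c)^2$.
\end{proof}

\begin{remark*}
Under entropy, for any $n$ and $\beta$, the symmetric profile $A=r\operatorname{sign}(x)$ with point-mass beliefs off the path is an equilibrium whenever $r>\lambda/(2\alpha_n)$. Indeed, $U(x,r)-U(x,-r)$ vanishes at $x=0$, and by part (b) its derivative is at least $4r\alpha_n\mu-2\lambda\mu>0$.
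\end{remark*}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
We use the Poincar\'e--Miranda theorem \cite{Kul}. It says that a continuous map from a box in $\R^d$ to $\R^d$ has a zero if, for each $j$, its $j$th component is nonnegative on one of the two faces normal to the $j$th axis and nonpositive on the other.

Constants in $O(\cdot)$ depend only on $\alpha$ and $\mu$. The notation $o(\cdot)$ refers to $w\to0$ with $\eps$ fixed. Note that $\lambda$ is of order $w^2$ under entropy and $w^4$ under precision.

\medskip\noindent\emph{Step 1: a box of strategies.}
Fix a small $\eps\le\alpha\kappa/4$. Put $T=\log(1/w)$ and $N=\lfloor T/w\rfloor$. The variables are
\begin{gather*}
\delta_k\in[-\eps,\eps]\quad(0\le k<N),\qquad
a_k\in[\kappa kw-\eps w/\alpha,\ \kappa kw+\eps w/\alpha]\quad(1\le k\le N),\\
a_{N+1}\in[\kappa(N+1)w,\ \kappa(N+1)w+1].
\end{gather*}
Set $\delta_N=0$ and $a_0=0$, and extend by $\delta_{-k-1}=-\delta_k$ and $a_{-k}=-a_k$. Define thresholds $t_k=(k+\frac12+\delta_k)w$ for $-N-1\le k\le N$, with $t_{N+1}=\infty$ and $t_{-N-2}=-\infty$. The strategy $g$ plays $a_k$ on the cell $S_k=(t_{k-1},t_k)$. It is odd and nondecreasing, and $a_{k+1}-a_k\ge\kappa w/2$.

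Beliefs after the $a_k$ follow Bayes' rule. After any other action $a$, let $\pi_a$ be the point mass at $a/\kappa$, so that $a$ pays $-\infty$. Put
\[
b(x)=\E[B(s)\mid x]=\alpha\mu x+(1-\alpha)\E[g(x')\mid x],\qquad R_k(x)=\E[\rho(\gamma_{a_k,s})\mid x].
\]
Up to a term that does not depend on $k$, we have $U(x,a_k)=-(a_k-b(x))^2+\lambda R_k(x)$. The function $b$ is odd, and $b'\ge\alpha\mu$.

\medskip\noindent\emph{Step 2: estimates, uniform over the box.}
Let $|x|\le T+1$. By the definition of $\kappa$,
\[
b(x)-\kappa x=(1-\alpha)\E[g(x')-\kappa x'\mid x].
\]
Since $\mu<1$, the event $|x'|>t_N$ has conditional probability at most $e^{-cT^2}$ for some $c>0$. This is smaller than any power of $w$, so by the Cauchy--Schwarz inequality the event contributes $O(w^3)$ to the expectations below.

Let $g_0(z)$ be $\kappa$ times the point of $w\mathbb Z$ nearest to $z$. For almost every $z$ with $|z|\le t_N$,
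\[
g_0(z-\eps w)-\eps w/\alpha\le g(z)\le g_0(z+\eps w)+\eps w/\alpha .
\]
The sawtooth $g_0(z)-\kappa z$ has a primitive bounded by $w^2$. Integrating by parts, its mean under any Gaussian of variance $1+\mu$ is $O(w^2)$. Since $(1-\alpha)(\kappa+1/\alpha)\le1/\alpha-\alpha$, for small $w$ we get
\begin{equation}\label{eq:b}
|b(x)-\kappa x|\le(1-\alpha)(\kappa+1/\alpha)\eps w+O(w^2)<\eps w/\alpha .
\end{equation}
Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:bprime}
b'(x)-\kappa=\frac{(1-\alpha)\mu}{1+\mu}\,\E\big[(x'-\mu x)(g(x')-\kappa x')\mid x\big]=O(w).
\end{equation}
For $|k|\le N$ we have $|S_k|=(1+\delta_k-\delta_{k-1})w$ and $\dist(s,S_k)\le2T+2+|s-\mu x|$. Lemma~\ref{lem:trunc}(c) gives $\lambda R_k(x)=\lambda\rho_0(|S_k|)+O(w^3T)$ under either measure. By \eqref{eq:w} and a Taylor expansion,
\begin{equation}\label{eq:R}
\lambda R_k(x)=\lambda\rho_0(w)+\frac{\kappa^2w^2}{6}\big(\delta_k-\delta_{k-1}+O(\eps^2)+o(1)\big).
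\end{equation}
For the top cell and \emph{all} $x\ge0$, we have $\dist(s,S_{N+1})\le T+1+|s-\mu x|$. Lemma~\ref{lem:trunc}(a) gives
\begin{equation}\label{eq:tail}
R_{N+1}(x)=O(\log T)\ \text{ under entropy},\qquad R_{N+1}(x)=O(T^2)\ \text{ under precision}.
\end{equation}

\medskip\noindent\emph{Step 3: indifference at the thresholds.}
We pair each variable with a continuous function on the box.

With $a_k$, for $1\le k\le N$, pair $a_k-b(kw)$. By \eqref{eq:b}, it has opposite signs on the two faces.

With $\delta_k$, for $0\le k<N$, pair
\[
F_k=\big(b(t_k)-b(kw)\big)^2-\big(b((k+1)w)-b(t_k)\big)^2+\lambda(R_{k+1}-R_k)(t_k).
\]
By \eqref{eq:bprime} and \eqref{eq:R},
\[
\frac{F_k}{\kappa^2w^2}=2\delta_k+\frac{\delta_{k+1}-2\delta_k+\delta_{k-1}}{6}+O(\eps^2)+o(1).
\]
The second term has absolute value at most $2\eps/3$. So $F_k$ has the sign of $\delta_k$ when $\delta_k=\pm\eps$, provided that $\eps$ and then $w$ are small.

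With $a_{N+1}$, pair
\[
F_N=(b(t_N)-a_N)^2-(a_{N+1}-b(t_N))^2+\lambda(R_{N+1}-R_N)(t_N).
\]
By \eqref{eq:R} and \eqref{eq:tail}, the last term is $(1+o(1))\kappa^2w^2T/6$ under entropy and $(1+O(\eps)+o(1))\kappa^2w^2/12$ under precision. On the lower face both squared quantities are $\kappa w/2+O(\eps w)$, so $F_N>0$. On the upper face $F_N=-1+o(1)<0$.

We obtain a point of the box at which all these functions vanish. There $a_k=b(kw)$ for $|k|\le N$. Hence
\[
D_k(x):=U(x,a_{k+1})-U(x,a_k)=(a_{k+1}-a_k)(2b(x)-a_k-a_{k+1})+\lambda(R_{k+1}-R_k)(x)
\]
vanishes at $t_k$ for $0\le k\le N$. By symmetry the same holds for $-N-1\le k<0$.

\medskip\noindent\emph{Step 4: no type gains by deviating.}
We have $D_k'\ge\alpha\mu\kappa w-\lambda(|R_k'|+|R_{k+1}'|)$ and $R_k'(x)=\mu\E[\partial_s\rho(\gamma_{a_k,s})\mid x]$.

Under entropy, Lemma~\ref{lem:trunc}(b) gives $\lambda|R_k'|=O(w^2)$. So every $D_k$ is increasing on $\R$. A type $x\in S_k$ then has $D_j(x)\ge0$ for $j<k$ and $D_j(x)\le0$ for $j\ge k$. Thus $a_k$ is optimal for her.

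Under precision, parts (a) and (b) of Lemma~\ref{lem:trunc} give $\lambda|R_k'(x)|=O(\lambda/w)=O(w^3)$ for $|x|\le1/w$. This range contains all finite thresholds, so the same argument covers these types. For $x>1/w$ and $k\le N$, use $R_k\le0$, $b(x)\ge\alpha\mu/w$, $a_{N+1}\le T+2$ and \eqref{eq:tail} to get
\[
U(x,a_{N+1})-U(x,a_k)\ge\frac{\kappa w}{2}\Big(\frac{2\alpha\mu}{w}-2T-4\Big)-O(w^4T^2)>0 .
\]
The case $x<-1/w$ is symmetric. Payoffs on the path are finite by Lemma~\ref{lem:trunc}(a). We therefore have an equilibrium.

\medskip\noindent\emph{Step 5: the cost.}
The two unbounded cells have prior probability at most $e^{-cT^2}$. By the Cauchy--Schwarz inequality and \eqref{eq:tail}, they contribute $O(w^3)$ to $\E Z^2$ and to $\lambda\E\rho$. On the other cells, $|Z|\le\kappa\dist(x,w\mathbb Z)+O(\eps w)$. Since $\E\dist(x,w\mathbb Z)^2\sim w^2/12$, Lemma~\ref{lem:loss} gives $\Delta\le\kappa^2w^2/12+O(\eps w^2)$. By \eqref{eq:R}, $\lambda\E\rho=\lambda\rho_0(w)+O(\eps w^2)$. Subtracting gives the stated bound on $J$.
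\end{proof}

\end{document}
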